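# Sharp limits of eigenvalue bounds for a block diagonal preconditioner for 3×3 block saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what eigenvalue bounds can guarantee for the GMRES method with the preconditioner $\mathcal M=\operatorname{diag}(A,\alpha I+\beta BB^T,\alpha I+\beta CC^T)$ of Abdolmaleki, Karimi and Salkuyeh. Suppose that the eigenvalues $\lambda\ne1$ of the preconditioned matrix of order $N$ satisfy $\eta\le|\lambda-1|\le\varrho$, where $0\le\eta\le\frac12<\varrho<1$. We study the worst-case number of steps needed to reduce the $\mathcal M^{-1}$-norm of the residual by $e^{-L}$, as $L$ and $N/L$ tend to infinity. For fixed parameters with $\alpha\beta\le1/10$, this number is of order $N$ if $\eta=0$, and of order $L\ln^{1/3}(N/L)$ if $\eta>0$. For unrestricted parameters and $0<\eta\le2(1-\varrho)$, it is asymptotic to $\frac{1-\eta}{\pi\eta}L\ln(N/L)$. Finally, we give examples, with parameters depending on $N$, in which the preconditioned matrix has a single eigenvalue and the number of steps is still unbounded.

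## 1. Introduction

We are concerned with the $3\times3$ block saddle point problem

$$
\mathcal Au\equiv\begin{pmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=b,\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times m}$ have full row rank, and $l\ge1$. Such systems come from discretized Maxwell equations, quadratic programs and least squares problems; see [1].

For the traditional $2\times2$ problem, a block diagonal preconditioner with exact leading block gives a matrix that splits into blocks of order at most two [8]. Its eigenvalues therefore describe the convergence well. For (1.1) there is in general no such splitting. Nevertheless, preconditioners for (1.1) and its symmetric form are usually analyzed through their eigenvalues. Examples are the Schur complement preconditioners of Huang and Ma [14] and Xie and Li [21], and the inexact variants in [2, 3, 4].

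Abdolmaleki, Karimi and Salkuyeh [1] avoided Schur complements by using

$$
\mathcal M=\operatorname{diag}(A,M_2,M_3),\qquad M_2=\alpha I+\beta BB^T,\quad M_3=\alpha I+\beta CC^T,\quad\alpha,\beta>0.\tag{1.2}
$$

They showed that $\mathcal M^{-1}\mathcal A$ has the eigenvalue $1$ with multiplicity $n-m$, and that each other eigenvalue solves

$$
\lambda^3-\lambda^2+(p+q)\lambda-q=0,\tag{1.3}
$$

where $p$ and $q$ are Rayleigh quotients. From (1.3) they derived bounds of the form

$$
\eta\le|\lambda-1|\le\varrho\qquad(\lambda\neq1).\tag{1.4}
$$

Their outer radius is at least $3$, so it is natural to try to bring it below $1$. It can never reach $\frac12$. Indeed, $\mathcal M^{-1}\mathcal A$ has trace $n$, so the eigenvalues other than $1$ have mean $m/(2m+l)<\frac12$.

In this paper, we determine what such an improvement would imply for GMRES [18]. Let $0\le\eta\le\frac12<\varrho<1$, and consider all systems of order at most $N$ that satisfy (1.4). The table gives the worst-case number of steps needed to reduce the $\mathcal M^{-1}$-norm of the residual by $e^{-L}$, as $L\to\infty$ and $N/L\to\infty$.

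| Inner radius | Parameters | Number of steps |
|---|---|---|
| $\eta=0$ | fixed, $\alpha\beta\le1/10$ | of order $N$ |
| $\eta>0$ | fixed, $\alpha\beta\le1/10$ | of order $L\ln^{1/3}(N/L)$ |
| $\eta>0$ | unrestricted | of order $L\ln(N/L)$, and $\sim\frac{1-\eta}{\pi\eta}L\ln(N/L)$ if $\varrho\le1-\eta/2$ |

Both parameter pairs used in the experiments of [1] satisfy $\alpha\beta\le1/10$. The table shows that no disc around $1$ improves on finite termination by more than a constant factor. Once the origin is excluded, it is the *lower* bound on $|\lambda-1|$ that forces fast convergence.

For general matrices, any nonincreasing GMRES curve is compatible with any nonzero eigenvalues, by Greenbaum, Pták and Strakoš [12]; see also [16]. Those constructions do not preserve the structure (1.1)–(1.2), and the last two rows of the table show that their conclusion fails for it. Bounds based on the field of values or on pseudospectra [5, 7] need information beyond the eigenvalues. To our knowledge, the two-sided estimates above are new.

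Several of our tools are classical. The logarithm has the same origin as in Kahan's theorem [15], which bounds the skew part of a matrix with real spectrum by $O(\ln N)$ times its Hermitian part. We also use Phragmén–Lindelöf estimates of resolvents as in [10], symmetric factorizations of matrix polynomials [11], a dilation of Halmos type [13], triangular Toeplitz examples [17], and a variant of the block numerical range [20].

The bounds are proved in Section 2. Section 3 contains two examples, and Section 4 gives concluding remarks.

We close with the notation. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The symbol $\preceq$ is the semidefinite order, $(x;y;z)$ denotes stacking, and $\mathbf 1$ is a vector of ones. For $F(z)=\sum F_jz^j$ we put $\|F\|_{H^2}^2=\sum|F_j|^2$. The letter $c$ denotes a positive constant whose value may change from line to line. All arithmetic and all inner solves are exact.

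## 2. The new convergence bounds

Put $\hat B=M_2^{-1/2}BA^{-1/2}$ and $\hat C=M_3^{-1/2}CM_2^{-1/2}$. Then $\mathcal M^{-1}\mathcal A$ is similar to

$$
\mathcal K=\mathcal M^{-1/2}\mathcal A\mathcal M^{-1/2}=\begin{pmatrix}I&\hat B^T&0\\-\hat B&0&-\hat C^T\\0&\hat C&0\end{pmatrix},
$$

whose Hermitian part is an orthogonal projector. For the blocks in (1.2) we have $\|\hat C\|^2\le1/(\alpha\beta)$.

For a real matrix $X$ and a real vector $v\ne0$, let

$$
r_k(X,v)=\min\{\|\phi(X)v\|/\|v\|:\ \deg\phi\le k,\ \phi(0)=1\}.
$$

Real and complex polynomials give the same minimum. The number $r_k=r_k(\mathcal K,\mathcal M^{-1/2}b)$ is the relative residual, in the $\mathcal M^{-1}$-norm, after $k$ steps of GMRES in that norm from the zero vector.

With $P=\hat B\hat B^T$ and $G=\hat C^T\hat C$, block elimination gives

$$
\det(\lambda I-\mathcal K)=(\lambda-1)^{n-m}\lambda^{l-m}\det\mathcal L(\lambda),\qquad
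\mathcal L(\lambda)=\lambda^2(\lambda-1)I+\lambda P+(\lambda-1)G.\tag{2.1}
$$

For a unit vector $\hat y\in\mathbb C^m$, the polynomial $\hat y^*\mathcal L(\lambda)\hat y$ is the cubic in (1.3), with $p=\hat y^*P\hat y$ and $q=\hat y^*G\hat y$. Let $\Sigma$ consist of $0$, $1$ and the roots of all these cubics.

We shall need a special case of Gabriel's inequality for convex curves.

**Theorem 2.1** ([9]). *If $F$ is holomorphic on the closed unit disc and $\Gamma$ is a circular arc or a segment in the open disc, then $\int_\Gamma|F|^2|dz|\le4\pi\|F\|_{H^2}^2$.*

We begin with the upper bounds.

**Lemma 2.2.** *Let $M_2,M_3$ be any SPD matrices, and let $\mathcal K$ have order at most $N$.*

1. *If $\lambda\notin\Sigma$, then $\|(\lambda I-\mathcal K)^{-1}\|\le4\min\{1,\operatorname{dist}(\lambda,\Sigma)\}^{-3}$.*
2. *If $\lambda$ has distance at least $1$ from the spectrum, then $\|(\lambda I-\mathcal K)^{-1}\|\le e^N$.*
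3. *Suppose that $\mathcal K$ has no eigenvalue in $(1-\eta,1)$, where $0<\eta<1$. Then the real points of $\Sigma$ lie in $[0,1]$, and its nonreal points $\mu$ satisfy*
$$0\le1-2\operatorname{Re}\mu\le\min\{1-\eta,\ \|\hat C\|^2/|\mu|^2\}.$$

*Proof.* Consider a matrix of order $j$ whose Hermitian part $E$ is an orthogonal projector. Write its Schur form as $\Lambda+U$, with $U$ strictly upper triangular. Then

$$
\|U\|_F^2\le2\|E-\tfrac12I\|_F^2=j/2.\tag{2.2}
$$

For the first statement, take $u=(x;y;z)$ and a unit vector $\hat y$ of which $y$ is a multiple. Form $\mathcal K'$ from $\mathcal K$ by replacing $\hat B$ with $\hat y\hat y^*\hat B$, $\hat C$ with $\hat C\hat y\hat y^*$, and transposes with adjoints. Then $(\lambda I-\mathcal K')u$ is obtained from $(\lambda I-\mathcal K)u$ by projecting the second block onto $\hat y$. Hence its norm is no larger.

The matrix $\mathcal K'$ is unitarily similar to the direct sum of an identity matrix, a zero matrix and

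$$
\begin{pmatrix}1&\sqrt p&0\\-\sqrt p&0&-\sqrt q\\0&\sqrt q&0\end{pmatrix},
$$

whose characteristic polynomial is the cubic in (1.3). Put $\rho=\min\{1,\operatorname{dist}(\lambda,\Sigma)\}$. By (2.2) and the finite Neumann series,

$$
\|(\lambda I-\mathcal K')^{-1}\|\le\rho^{-1}+\sqrt{3/2}\,\rho^{-2}+\tfrac32\rho^{-3}\le4\rho^{-3}.
$$

Therefore $\|u\|\le4\rho^{-3}\|(\lambda I-\mathcal K)u\|$ for every $u$.

For the second statement, let $j\le N$ be the order of $\mathcal K$, and write $\lambda I-\Lambda-U=(\lambda I-\Lambda)(I-X)$. Then $\det(I-X)=1$ and $\|I-X\|_F^2\le3j/2$. Thus $\|(I-X)^{-1}\|$ is the product of the $j-1$ largest singular values of $I-X$. Since $\sigma\le e^{(\sigma^2-1)/2}$ for $\sigma\ge0$, this product is at most $e^{j/4+1/2}\le e^N$.

For the third statement, note that $\mathcal L(t)$ is negative definite for $t<0$ and positive definite for $t\ge1$. By (2.1) it is nonsingular on $(1-\eta,1)$, so it is positive definite there too. Hence all real roots of the cubics lie in $[0,1-\eta]$. If $\mu$ is a nonreal root, then the real root of the same cubic is $t=1-2\operatorname{Re}\mu$, and $t|\mu|^2=q\le\|\hat C\|^2$. ∎

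**Theorem 2.3.** *Let $M_2,M_3$ be any SPD matrices, and let (1.1) have order at most $N$. Suppose that the real eigenvalues of $\mathcal M^{-1}\mathcal A$ other than $1$ lie in $[a,1-\eta]\subset(0,1)$, and that all eigenvalues satisfy $|\operatorname{Im}\lambda|\le\omega$. Put $\gamma=\min\{a,\eta/2\}$, and let $0<\delta<1$. Then, for $1\le k\le N/c$,*

$$
r_k\le c\exp\Big(-(1-\delta)\frac{2\pi\gamma}{1-\eta}\,\frac{k}{\ln(N/k)}\Big),\tag{2.3}
$$

*where $c$ depends only on $a,\eta,\omega,\delta$. For the blocks in (1.2) we also have, for $1\le k\le N/c$,*

$$
r_k\le c\exp\Big(-\frac{\gamma(\alpha\beta)^{1/3}}5\,\frac{k}{\ln^{1/3}(N/k)}\Big),\tag{2.4}
$$

*where $c$ depends only on $a,\eta,\omega,\alpha\beta$.*

*Proof.* Write $\mathcal R(\lambda)=(\lambda I-\mathcal K)^{-1}$. We proceed in three steps.

**Step 1: an entire function that is small at $\mathcal K$.** Put $\gamma_1=(1-\delta)\gamma$ and $\gamma_2=(1-\delta/2)\gamma$. By the hypothesis and Lemma 2.2, there is no eigenvalue with $\operatorname{Re}\lambda\le\gamma_2$. On the line $\operatorname{Re}\lambda=\gamma_2$ we have

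$$
\operatorname{dist}(\lambda,\Sigma)\ge\min\{|\operatorname{Im}\lambda|,\ \eta/2-\gamma_2\}.
$$

Hence $\big(\frac{\lambda-\gamma_2}{\lambda-2}\big)^3\mathcal R(\lambda)$ has norm at most $4(\eta/2-\gamma_2)^{-3}$ on this line. It is holomorphic to the left of the line and vanishes at infinity. The maximum principle gives $\|\mathcal R(\lambda)\|\le c$ on $\operatorname{Re}\lambda=\gamma_1$.

For $\tau\ge0$, let

$$
F(\lambda)=e^{-\tau\lambda}\Big(\frac{1-e^{-\lambda}}\lambda\Big)^2 .
$$

Then $F(0)=1$, and $|F(\lambda)|\le4e^{-\tau\gamma_1}|\lambda|^{-2}$ for $\operatorname{Re}\lambda\ge\gamma_1$. Cauchy's formula along $\operatorname{Re}\lambda=\gamma_1$ yields

$$
\|F(\mathcal K)\|\le ce^{-\tau\gamma_1}.\tag{2.5}
$$

**Step 2: passage to a polynomial.** Choose $\sigma>0$ with $(1-\delta)\sinh\sigma\le(1-\delta/2)\sigma$, and put $\varepsilon=\delta\sigma/4$. Suppose that $h\ge\max\{\omega+1,4/\varepsilon,4/\varepsilon^2\}$ and

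$$
\|\mathcal R(\lambda)\|\le ch^6e^{\varepsilon k/2}\qquad\text{for }|\operatorname{Im}\lambda|=h.\tag{2.6}
$$

We claim that

$$
r_k\le c\exp\big(-(1-\delta)^2\gamma k/h\big).\tag{2.7}
$$

Since $r_k\le1$, we may assume that $k/h$ exceeds any given constant. In particular, $k\ge h$ and $\tau=(1-\delta)k/h-2\ge0$.

Expand $F(ih\xi)=\sum_ja_jT_j(\xi)$ in Chebyshev polynomials. Since $|F(\lambda)|\le e^{(\tau+2)|\operatorname{Re}\lambda|}$, the standard estimate on the ellipse $\xi=\cosh(\sigma+i\vartheta)$ [19, Theorem 8.1] gives

$$
|a_j|\le2e^{(1-\delta/2)\sigma k-j\sigma}.
$$

On the rectangle $-1\le\operatorname{Re}\lambda\le2$, $|\operatorname{Im}\lambda|\le h$, the point $\xi=\lambda/(ih)$ is within $2/h$ of $[-1,1]$. Hence $|T_j(\xi)|\le e^{2j/\sqrt h}\le e^{\varepsilon j}$ there. The partial sum $F_k$ of degree $k$ therefore satisfies $|F-F_k|\le ce^{-\varepsilon k}$ on the rectangle.

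The rectangle encloses the spectrum. On its vertical sides $\|\mathcal R\|\le1$, because the Hermitian part of $\mathcal K$ lies between $0$ and $I$. By (2.6) and Cauchy's formula,

$$
\|F(\mathcal K)-F_k(\mathcal K)\|\le ch^7e^{-\varepsilon k/2}\le ce^{-\varepsilon k/4}\le ce^{-k/h}.
$$

Moreover $|F_k(0)|\ge\frac12$. Taking $\phi=F_k/F_k(0)$ and using (2.5) proves (2.7).

**Step 3: the choice of $h$.** Let $h_1\ge\omega+2$ and $0<w\le\frac12$. Suppose that all $\mu\in\Sigma$ with $|\operatorname{Im}\mu|\ge h_1-1$ satisfy $\frac12-w\le\operatorname{Re}\mu\le\frac12$. Put $x_0=(1-w)/2$ and $c_w=32(\delta w)^{-3}$, and consider the half-strip

$$
\operatorname{Im}\lambda\ge h_1,\qquad|\operatorname{Re}\lambda-x_0|\le(1+\delta)w/2.
$$

The function $\ln(\|\mathcal R(\lambda)\|/c_w)$ is subharmonic there and tends to $-\infty$ at infinity. By Lemma 2.2, it is at most $N$ on the base, and it is nonpositive on the vertical sides and at all points with $\operatorname{Im}\lambda\ge h_1$ outside the half-strip. With $w_1=(1+2\delta)w$, it is thus majorized in the half-strip by the harmonic function

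$$
Ne^{-\pi(\operatorname{Im}\lambda-h_1)/w_1}\,\frac{\cos(\pi(\operatorname{Re}\lambda-x_0)/w_1)}{\cos(\pi(1+\delta)/(2+4\delta))}.
$$

Since $\mathcal K$ is real, we obtain

$$
\|\mathcal R(\lambda)\|\le c_w\exp\big(cNe^{-\pi(h-h_1)/w_1}\big)\qquad\text{for }|\operatorname{Im}\lambda|=h\ge h_1.\tag{2.8}
$$

For (2.3), Lemma 2.2 allows $w=(1-\eta)/2$ and $h_1=\omega+2$. Take $h=(1+3\delta)\frac w\pi\ln(N/k)$. The exponent in (2.8) is then $o(k)$ as $N/k\to\infty$, so (2.6) holds. Now (2.7) gives (2.3), after replacing $\delta$ by a smaller number.

For (2.4), take

$$
\delta=\tfrac1{10},\qquad h=4(\alpha\beta)^{-1/3}\ln^{1/3}(N/k),\qquad h_1=h/2,\qquad w=\frac8{\alpha\beta h^2}.
$$

For large $N/k$ this is allowed by Lemma 2.2, because $h_1-1\ge h/4$ and $\|\hat C\|^2\le1/(\alpha\beta)$. We have $c_w\le ch^6$ and $\pi(h-h_1)/w_1\ge2\ln(N/k)$. So (2.6) holds again, and (2.7) gives (2.4). ∎

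We now turn to the lower bounds. The next theorem places a prescribed nonsymmetric matrix inside the preconditioned system and identifies the whole spectrum.

**Theorem 2.4.** *Let $Z\in\mathbb R^{m\times m}$. Suppose that $D=Z+Z^T$ is SPD, that $W=I-D$ is positive semidefinite of rank $l\ge1$, and that $\alpha\beta\|Z^TWZ\|\le\frac14$. Then there is a matrix $\mathcal A$ of the form (1.1), with $n=m$, which has the following properties for the preconditioner (1.2).*

1. *The eigenvalues of $\mathcal M^{-1}\mathcal A$ are those of $Z$, each taken twice, and the nonzero eigenvalues of $W$.*
2. *For every real $v\ne0$ there is a right-hand side $b$ with $r_k=r_k(Z,v)$ for all $k$.*
3. *For this $b$, every vector in the $k$th preconditioned Krylov subspace has Euclidean relative residual at least $r_k/2$.*

*Proof.* Write $W=Y^TY$ with $Y\in\mathbb R^{l\times m}$, and set

$$
\hat B=(Z^T-I)D^{1/2},\qquad\hat C=YZ.
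$$

The symmetric parts of $Z$ and $I-Z$ are SPD, so $\hat B$ and $\hat C$ have full row rank.

We first realize these blocks by (1.2). Choose $0<\alpha_0\le\alpha$ with $\alpha_0\beta\|P\|\le\frac12$, and define

$$
M_2=\alpha(I-\alpha_0\beta P)^{-1},\qquad M_3=\alpha(I-\beta\hat CM_2\hat C^T)^{-1},
$$

$$
A=\alpha_0I,\qquad B=\sqrt{\alpha_0}\,M_2^{1/2}\hat B,\qquad C=M_3^{1/2}\hat CM_2^{1/2}.
$$

We have $\alpha I\preceq M_2\preceq2\alpha I$. Hence $\beta\hat CM_2\hat C^T\preceq\frac12I$ and $\alpha I\preceq M_3\preceq2\alpha I$. Substitution gives $\alpha I+\beta BB^T=M_2$ and $\alpha I+\beta CC^T=M_3$, as required.

Next,

$$
\mathcal L(\lambda)=(\lambda I-Z^T)(\lambda I-W)(\lambda I-Z).
$$

Indeed, both sides are monic cubics with coefficient $-I$ at $\lambda^2$, value $-G$ at $0$ and value $P$ at $1$. Together with (2.1), this proves the first statement.

The matrix $V=2^{-1/2}(D^{1/2};I;Y)$ satisfies $V^TV=I$ and $\mathcal KV=VZ$. The first and third block rows of the latter identity are immediate, and the second is

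$$
-(Z^T-I)D-Z^TW=D-Z^T=Z.
$$

For $b=\mathcal M^{1/2}Vv$, the residual associated with a polynomial $\phi$ is therefore $\mathcal M^{1/2}V\phi(Z)v$. This proves the second statement. The middle block of this residual has norm at least $\sqrt{\alpha/2}\,\|\phi(Z)v\|$, while $\|b\|\le\sqrt{2\alpha}\,\|v\|$. This proves the third. ∎

Scaling $Z$ does not change $r_k(Z,v)$. Thus every GMRES curve of a real matrix with SPD symmetric part occurs for (1.1)–(1.2), whatever $\alpha$ and $\beta$ are. To control the eigenvalues of $W$ as well, we enlarge $Z$.

**Lemma 2.5.** *Let $s\ge1$ be an integer and $0<\nu<1$. Let $Z_0\in\mathbb R^{m_0\times m_0}$, and suppose that $W_0=I-Z_0-Z_0^T$ satisfies $0\preceq W_0\preceq\nu I$. Then there is a real matrix*

$$
Z=\begin{pmatrix}Z_1&0\\ *&Z_0\end{pmatrix}
$$

*of order $(s+1)m_0$ such that $W=I-Z-Z^T$ is $\nu$ times an orthogonal projector of rank $m_0$. The eigenvalues of $Z_1$ lie in $[\frac12-\frac1{2s},\frac12]$, and $\|Z^TWZ\|\le2+\|W_0\|\|Z_0\|^2$.*

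*Proof.* Put $X=W_0/\nu$, $U_1=s^{-1/2}\mathbf 1\otimes(I-X)^{1/2}$ with $\mathbf 1\in\mathbb R^s$, and $U=(U_1;X^{1/2})$. Then $U^TU=I$. Let $\Delta$ be the lower triangular matrix with $\Delta+\Delta^T=s^{-1}\mathbf 1\mathbf 1^T$, and define

$$
Z_1=\tfrac12I-\nu\Delta\otimes(I-X),\qquad Z=\begin{pmatrix}Z_1&0\\-\nu X^{1/2}U_1^T&Z_0\end{pmatrix}.
$$

Then $W=\nu UU^T$. The eigenvalues of $Z_1$ are $\frac12-\frac\nu{2s}(1-\xi)$, where $\xi\in[0,1]$ is an eigenvalue of $X$.

The symmetric and skew parts of $Z_1$ each have norm at most $\frac12$. Also $\|XU_1^T\|\le\max_{[0,1]}\xi\sqrt{1-\xi}<\frac25$. Since

$$
U^TZ=\big[\,U_1^TZ_1-\nu XU_1^T,\ \ X^{1/2}Z_0\,\big],
$$

we get $\|Z^TWZ\|=\nu\|U^TZ\|^2\le(7/5)^2+\|W_0\|\|Z_0\|^2$. ∎

Note that $r_k(Z,(0;v_0))=r_k(Z_0,v_0)$, and that Theorem 2.4 turns this $Z$ into a system of order $(2s+3)m_0$.

Let $J$ be the lower shift matrix of order $m_0$. Identify a vector $v$ with the polynomial $\sum_{j=0}^{m_0-1}v_jz^j$. If $f$ is holomorphic on the closed unit disc and has real coefficients, then $f(J)v$ consists of the first $m_0$ Taylor coefficients of $fv$. Consequently, for real $v$,

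$$
\|f(J)\|\le\max_{|z|=1}|f|,\qquad v^Tf(J)v=\frac1{2\pi}\int_{|z|=1}\operatorname{Re}f\,|v|^2\,|dz|.\tag{2.9}
$$

**Lemma 2.6.** *Fix $0<\theta<1$, $0<\delta\le\frac12$ and $d_0>0$. There are constants $c,t_0$, depending only on these numbers, with the following property. Let $d_0\le d<\frac12$, $w=\frac12-d$, $t\ge t_0$, $k\ge1$ and $m_0\ge kte^t$. Suppose that $h=(1-\delta)wt/\pi\ge1$. Then there are a lower triangular $Z_0\in\mathbb R^{m_0\times m_0}$, with constant diagonal $\frac12-\theta w$, and a real vector $v_0$ such that*

$$
0\preceq I-Z_0-Z_0^T\preceq2wI,\qquad\|Z_0\|\le\tfrac12+\tfrac w\pi(t+1),\qquad r_k(Z_0,v_0)\ge c^{-1}e^{-(d+\delta w)k/h}.
$$

*Proof.* Let $f$ map the unit disc conformally onto the strip $d<\operatorname{Re}\lambda<\frac12$, with $f(0)=\frac12-\theta w$ and $f'(0)>0$. Its coefficients are real. Put $\kappa=1-e^{-t}$, $Z_0=f(\kappa J)$ and $d_1=d+\delta w$.

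The hyperbolic metric of the strip has density $(\pi/w)/\sin(\pi(\operatorname{Re}\lambda-d)/w)$. In this metric, the distance from $f(0)$ to $f(z)$ is $\ln\frac{1+|z|}{1-|z|}$. Since the density is at least $\pi/w$,

$$
|f(z)-f(0)|\le\tfrac w\pi(t+1)\qquad\text{for }|z|\le\kappa.\tag{2.10}
$$

The first two assertions now follow from (2.9). A path that runs along the midline of the strip gives

$$
\ln\frac1{1-|z|}\le\frac\pi w|\operatorname{Im}f(z)|+c\qquad\text{if }\operatorname{Re}f(z)=d_1.
$$

Let $\mathcal I$ be the segment $[d_1-ih,\,d_1+ih]$. For large $t_0$, the last inequality shows that $f^{-1}(\mathcal I)$ lies in $|z|\le\kappa^2$. Thus $\Gamma=\kappa^{-1}f^{-1}(\mathcal I)$ is a circular arc or a segment in $|z|\le\kappa$. Also, (2.10) gives $|f(z)-d_1|\le3h$ for $|z|\le\kappa$.

Let $g=\sqrt{f'}/f$, so that $g^2=-(1/f)'$. The function $1/f$ is continuous on the closed disc, and its boundary values trace two circles of diameters $1/d$ and $2$, once each. Hence $(1/f)'\in H^1$ by [6, Theorems 3.10 and 3.11], and

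$$
\|g\|_{H^2}^2=1+\frac1{2d}\le c.
$$

Let $v_0$ consist of the first $m_0$ Taylor coefficients of $g(\kappa z)$. Then $0<\|v_0\|\le c$.

Take any $\phi$ with $\deg\phi\le k$ and $\phi(0)=1$, and put

$$
\mu^2=\int_{\mathcal I}|\phi(\lambda)/\lambda|^2\,|d\lambda|.
$$

Firstly, we bound $\mu$ from above. Write

$$
\Psi(z)=\phi(f(\kappa z))\,g(\kappa z)=\Psi_1(z)+z^{m_0}\Psi_2(z),\qquad\deg\Psi_1<m_0.
$$

Then $\|\Psi_1\|_{H^2}=\|\phi(Z_0)v_0\|$ and $\mu^2=\kappa\int_\Gamma|\Psi|^2|dz|$. Since $\kappa^{m_0}\le e^{-kt}$, Theorem 2.1 applied to $\Psi_1$ and $\Psi_2$ yields

$$
\mu\le2\sqrt\pi\,\big(\|\phi(Z_0)v_0\|+e^{-kt}\|\Psi\|_{H^2}\big).\tag{2.11}
$$

Expansion in Legendre polynomials, together with $|\lambda|\le2h$ on $\mathcal I$, gives $\max_{\mathcal I}|\phi|\le(k+1)\sqrt{2h}\,\mu$. By Bernstein's inequality for the growth of a polynomial off a segment, $|\phi|\le(3+\sqrt{10})^k\max_{\mathcal I}|\phi|$ on the disc $|\lambda-d_1|\le3h$. As $h\le t$, it follows that

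$$
\|\Psi\|_{H^2}\le c\,7^k(k+1)\sqrt t\,\mu.
$$

For large $t_0$, the last term of (2.11) thus contributes at most $\mu/2$, uniformly in $k\ge1$. Hence

$$
\mu\le4\sqrt\pi\,\|\phi(Z_0)v_0\|.\tag{2.12}
$$

Next, we bound $\mu$ from below. Put $\lambda(\zeta)=d_1+\frac h2(\zeta-\zeta^{-1})$, which traces $\mathcal I$ twice on $|\zeta|=1$. Its zero in the unit disc is $\zeta_0=e^{-\operatorname{arcsinh}(d_1/h)}$, and $1-\zeta_0^2=2d_1\zeta_0/h$. The function

$$
H(\zeta)=\zeta^k(1+\zeta^2)\,\frac{\phi(\lambda(\zeta))}{\lambda(\zeta)}\,\frac{\zeta-\zeta_0}{1-\zeta_0\zeta}
$$

is holomorphic on the closed disc. Using $\phi(0)=1$ and $|1+e^{2i\vartheta}|^2\le4|\cos\vartheta|$, we find

$$
H(\zeta_0)=\frac{2\zeta_0^{k+2}}{h(1-\zeta_0^2)},\qquad\|H\|_{H^2}^2\le\frac{4\mu^2}{\pi h}.
$$

The inequality $(1-\zeta_0^2)|H(\zeta_0)|^2\le\|H\|_{H^2}^2$ now gives $\mu^2\ge\frac\pi{2d_1}\zeta_0^{2k+3}$. Since $d_1\le\frac12$ and $h\ge1$, we get $\mu\ge\frac12e^{-kd_1/h}$. Combining this with (2.12) finishes the proof. ∎

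We can now state the main result. Let $\mathcal E_k^{\alpha,\beta}(N)$ be the supremum of $r_k$ over all systems (1.1) of order at most $N$, and all right-hand sides, for which the preconditioner (1.2) satisfies (1.4). Let $\mathcal E_k(N)=\sup_{\alpha,\beta>0}\mathcal E_k^{\alpha,\beta}(N)$.

**Theorem 2.7.** *Let $0\le\eta\le\frac12<\varrho<1$ and $\gamma=\min\{1-\varrho,\eta/2\}$. In each of the following cases there is a constant $c$, independent of $N$ and $k$, such that the estimate holds for $1\le k\le N/c$.*

**case I:** *If $\eta=0$ and $\alpha\beta\le1/10$, then*

$$
\mathcal E_k^{\alpha,\beta}(N)^2\ge1-ck/N.
$$

**case II:** *If $\eta>0$ and $\alpha\beta\le1/10$, then*

$$
c^{-1}\exp\Big(-\frac{4k}{\ln^{1/3}(N/k)}\Big)\le\mathcal E_k^{\alpha,\beta}(N)\le c\exp\Big(-\frac{\gamma(\alpha\beta)^{1/3}k}{5\ln^{1/3}(N/k)}\Big).
$$

**case III:** *If $\eta>0$ and $0<\delta<1$, then*

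$$
c^{-1}\exp\Big(-\frac{(1+\delta)\pi\eta}{1-\eta}\,\frac k{\ln(N/k)}\Big)\le\mathcal E_k(N)\le c\exp\Big(-\frac{(1-\delta)2\pi\gamma}{1-\eta}\,\frac k{\ln(N/k)}\Big).
$$

*The lower bounds hold already for systems whose preconditioned spectrum is real. Up to a factor $\frac12$ in the residual, they also hold for the Euclidean relative residual.*

*Proof.* No eigenvalue has real part greater than $1$. Hence, for $\eta>0$, (1.4) implies the hypotheses of Theorem 2.3 with $a=1-\varrho$ and $\omega=1$. This gives the upper bounds.

For the lower bounds, fix an integer $s\ge2$ with $\frac12+\frac1{2s}\le\varrho$. In each case we choose $\nu$ and a triangular $Z_0$ with diagonal in $[\frac12-\frac1{2s},\frac12]$, and apply Lemma 2.5 and Theorem 2.4. The resulting spectrum lies in $[\frac12-\frac1{2s},\frac12]\cup\{\nu\}$. Thus (1.4) holds whenever $\frac12\le\nu\le1-\eta$. If $\|W_0\|\|Z_0\|^2\le\frac12$, then $\|Z^TWZ\|\le\frac52$, and Theorem 2.4 applies for every pair with $\alpha\beta\le1/10$.

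**case I:** Take $m_0=\lfloor N/(2s+3)\rfloor$ and $Z_0=f(J)$, where

$$
f(z)=\frac12-\frac1{2s}-\frac1{s^2}\sum_{j=1}^{s-1}(s-j)z^j.
$$

On the unit circle, $1-2\operatorname{Re}f=s^{-2}|1+z+\dots+z^{s-1}|^2$ and $|\operatorname{Im}f|\le\frac12$. By (2.9), $W_0\succeq0$, $\|W_0\|<1$ and $\|Z_0\|^2\le\frac12$. Take $\nu=\max\{\frac12,\|W_0\|\}$.

For an admissible $\phi$, the polynomial $\phi\circ f$ has degree at most $k(s-1)$, and its coefficients sum to $\phi(f(1))=\phi(0)=1$. Therefore all but at most $k(s-1)$ entries of $\phi(Z_0)\mathbf 1$ equal $1$. This gives $r_k(Z_0,\mathbf 1)^2\ge1-k(s-1)/m_0$.

**case II:** Apply Lemma 2.6 with

$$
\theta=\tfrac1s,\quad\delta=\tfrac12,\quad d_0=\tfrac14,\quad t=\tfrac12\ln(N/k),\quad w=t^{-2/3},\quad m_0=\lceil kte^t\rceil,
$$

and take $\nu=1-\eta$. For large $N/k$ we have $2w\le\nu$, $h=t^{1/3}/(2\pi)\ge1$ and $(2s+3)m_0\le N$. Moreover,

$$
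\|W_0\|\|Z_0\|^2\le2w\big(\tfrac12+\tfrac w\pi(t+1)\big)^2\longrightarrow\frac2{\pi^2}<\frac12.
$$

Hence $r_k\ge c^{-1}e^{-k/(2h)}$. This is the required bound, because $2^{1/3}\pi<4$.

**case III:** Apply Lemma 2.6 with $\theta=1/s$, $d=d_0=\eta/2$, a small $\delta_1$ in place of $\delta$, $t=(1-\delta_1)\ln(N/k)$ and $m_0=\lceil kte^t\rceil$. Take $\nu=2w=1-\eta$, and choose $\alpha\beta$ small enough for Theorem 2.4. For large $N/k$ the order is at most $N$, and

$$
r_k\ge c^{-1}\exp\Big(-\frac{\pi(\eta+\delta_1(1-\eta))}{(1-\delta_1)^2(1-\eta)}\,\frac k{\ln(N/k)}\Big).
$$

A sufficiently small $\delta_1$ gives the claim. The statement on Euclidean residuals is part 3 of Theorem 2.4. ∎

The table in Section 1 follows. In case I, GMRES terminates within $N$ steps. In cases II and III, $r_k$ is nonincreasing in $k$, and $\ln(N/k)\sim\ln(N/L)$ for the values of $k$ in the table. When $\varrho\le1-\eta/2$ we have $2\gamma=\eta$, so the two constants in case III agree.

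## 3. Examples

The two examples below are analytic, and no numerical computation is involved.

**Example 1.** Let $\alpha\beta\le1$, and apply Theorem 2.4 to $Z=\frac15(I-J)$ of order $m$. Then $\|Z^TWZ\|\le\frac4{25}$, and the system has $n=m=l$. The eigenvalues of $\mathcal M^{-1}\mathcal A$ are $\frac15$ and

$$
1-\frac45\sin^2\frac{j\pi}{2(m+1)},\qquad j=1,\dots,m.
$$

They are all real and lie in $[\frac15,1)$. For $v=\mathbf 1$, the vectors $Zv,\dots,Z^kv$ span the first $k$ coordinate directions. Hence

$$
r_k=\sqrt{1-k/m},\qquad0\le k\le m.
$$

For $m=10^6$, the relative residual after $1000$ steps is about $0.9995$. A matrix of any order that is SPD and has its spectrum in $[\frac15,1)$ would need at most $16$ steps to reach $10^{-6}$, by the Chebyshev bound.

**Example 2.** Apply Lemma 2.6 with $d=\frac3{10}$ and $\theta=\frac12$, and Lemma 2.5 with $\nu=\frac25$ and $s=1$. Then $Z_0$ has diagonal $\frac25$, and $X$ has diagonal $\frac12$. Replace $Z_1$ by the lower triangular matrix with the same symmetric part. This leaves $W$ unchanged, and the new block has diagonal $\frac12(1-\frac25\cdot\frac12)=\frac25$.

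For small enough $\alpha\beta$, Theorem 2.4 gives a system with $n=m=2l$ for which *every eigenvalue of $\mathcal M^{-1}\mathcal A$ equals $\frac25$*. The argument of case III gives the lower bound with $\eta=\frac35$. Theorem 2.3, with $a=\frac25$ and $\gamma=\frac3{10}$, gives the matching upper bound. Thus, over all parameters and all systems of order at most $N$ with this single eigenvalue, the worst-case number of steps is

$$
(1+o(1))\,\frac2{3\pi}\,L\ln(N/L),\qquad L\to\infty,\quad N/L\to\infty.
$$

The condition $l<m$ is essential here. Suppose that $l=m$ and that $\lambda_0$ is the only eigenvalue other than $1$. Then $\mathcal L(t)$ is negative definite for $t<\lambda_0$ and positive definite for $t>\lambda_0$, so $\mathcal L(\lambda_0)=0$. Hence $P$ and $G$ commute, $\mathcal K$ splits into an identity and blocks of order three, and GMRES stops within four steps.

## 4. Conclusion

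We have found the worst-case convergence of GMRES with the preconditioner (1.2) under the eigenvalue bounds (1.4), for $0\le\eta\le\frac12<\varrho<1$. An outer bound alone cannot exclude a number of steps proportional to $N$. A positive inner bound reduces the dependence on $N$ to $\ln N$, and to $\ln^{1/3}N$ for fixed parameters. The first of these rates is sharp, and the second is sharp when $\alpha\beta\le1/10$.

We have not determined the exact constant in case II, nor in case III when $\varrho>1-\eta/2$. The upper bounds use the $\mathcal M^{-1}$-norm, and passing to the Euclidean norm may cost the square root of the condition number of $\mathcal M$. The extremal systems are constructed matrices, so the lower bounds limit what can be deduced from eigenvalue inclusions and do not predict slow convergence for a particular discretization.

## References

[1] M. Abdolmaleki, S. Karimi, D. K. Salkuyeh, *A new block diagonal preconditioner for a class of 3×3 block saddle point problems*, arXiv:2109.11276.

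[2] H. Aslani, M. Najafi Kalyani, D. K. Salkuyeh, *A parameterized block LU preconditioning for double saddle point problems*, arXiv:2609.12615.

[3] F. Balani Bakrani, L. Bergamaschi, A. Martínez, M. Hajarian, *Some preconditioning techniques for a class of double saddle point problems*, arXiv:2307.00525.

[4] S. Bradley, C. Greif, *Eigenvalue bounds for double saddle-point systems*, arXiv:2110.13328.

[5] H. Chen, C. Greif, *GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin*, arXiv:2505.07156.

[6] P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, 1970.

[7] M. Embree, *How descriptive are GMRES convergence bounds?*, arXiv:2209.01231.

[8] B. Fischer, A. Ramage, D. J. Silvester, A. J. Wathen, *Minimum residual methods for augmented systems*, BIT 38 (1998), 527–543.

[9] R. M. Gabriel, *Some results concerning the integrals of moduli of regular functions along certain curves*, Proc. London Math. Soc. (2) 28 (1928), 121–127.

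[10] I. Gohberg, M. G. Kreĭn, *Theory and Applications of Volterra Operators in Hilbert Space*, Amer. Math. Soc., 1970.

[11] I. Gohberg, P. Lancaster, L. Rodman, *Matrix Polynomials*, Academic Press, 1982.

[12] A. Greenbaum, V. Pták, Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl. 17 (1996), 465–469.

[13] P. R. Halmos, *Normal dilations and extensions of operators*, Summa Brasil. Math. 2 (1950), 125–134.

[14] N. Huang, C.-F. Ma, *Spectral analysis of the preconditioned system for the 3×3 block saddle point problem*, Numer. Algorithms 81 (2019), 421–444.

[15] W. Kahan, *Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$*, Proc. Amer. Math. Soc. 39 (1973), 235–241.

[16] P. Matalon, N. Spillane, *Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES*, arXiv:2506.17193.

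[17] L. Reichel, L. N. Trefethen, *Eigenvalues and pseudo-eigenvalues of Toeplitz matrices*, Linear Algebra Appl. 162–164 (1992), 153–185.

[18] Y. Saad, M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput. 7 (1986), 856–869.

[19] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[20] C. Tretter, M. Wagenhofer, *The block numerical range of an $n\times n$ block operator matrix*, SIAM J. Matrix Anal. Appl. 24 (2003), 1003–1017.

[21] X. Xie, H.-B. Li, *A note on preconditioning for the 3×3 block saddle point problem*, Comput. Math. Appl. 79 (2020), 3289–3296.
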